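# The Locality of Stable Assignments with Server-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable assignments in which each customer places a weight on its server, and the weight may depend on the server. For unit weights, a stable assignment can be found in the LOCAL model in time that depends only on the maximum degree $\Delta$. We show that independence of the network size survives the introduction of weights, and we determine its cost up to a logarithmic factor in the exponent.

For weights in $[0,1]$, an assignment in which no customer can gain more than $\varepsilon\le 1/2$ can be found deterministically in $\Delta^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ rounds. For $\Delta\ge 26$ and sufficiently small $\varepsilon$, every algorithm whose running time is independent of the number of nodes $n$ needs $\Delta^{\Omega(1/\varepsilon)}$ rounds, even if each customer has only two servers. If a $\operatorname{polylog} n$ factor is allowed, a polynomial dependence on $\Delta$ and $1/\varepsilon$ suffices.

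## 1 Introduction

In the stable assignment problem, every customer picks an adjacent server so that nobody can reach a lower load by switching alone. Czygrinow et al. [10] showed that this can be done in $O(\Delta^5)$ rounds, however large the network is. Brandt, Keller, Rybicki, Suomela and Uitto [8] used their *token dropping game* to obtain $O(\Delta^4)$ rounds for *stable orientations*, the case of two servers per customer. They also proved a lower bound of $\Omega(\Delta)$.

Both algorithms count customers, so every customer contributes one unit of load. We ask whether equilibria can still be found in time independent of $n$ when the contributions differ.

We show that they can. For each fixed accuracy the running time remains polynomial in $\Delta$. However, when weights may depend on the server, the degree of this polynomial must grow with the accuracy. Table 1 collects the bounds.

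| Problem | Upper bound (Theorem 5) | Lower bound (Theorem 9) |
|---|---|---|
| $\varepsilon$-stable, weights in $(0,1]$ | $\Delta^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ | $\Delta^{\Omega(1/\varepsilon)}$ |
| Stable, weights in $\{0,\dots,W\}$ | $\Delta^{O(W\log W)}$ | $\Delta^{\Omega(W)}$ |
| Stable, weights in $\{1,\dots,W\}$, constant $\Delta$ | $2^{O(W\log W)}$ | $2^{\Omega(W)}$ |

*Table 1: Round complexity for algorithms whose running time is independent of $n$. Weights may depend on the server. The lower bounds assume $\Delta\ge26$ and sufficiently large $1/\varepsilon$ or $W$, and they hold already for orientations.*

### 1.1 Weighted stable assignments

A customer $c$ has a weight $w(c,v)\ge0$ at each adjacent server $v$. The *load* $x(v)$ is the sum of $w(c,v)$ over the customers assigned to $v$. We consider the following game.

> Each customer pays the load of its server, and it wants to move whenever it would pay less at another adjacent server.

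Formally, a customer $c$ assigned to $v$ is *$\varepsilon$-happy* if
$$x(v)\le x(u)+w(c,u)+\varepsilon$$
for every other adjacent server $u$. An assignment is *$\varepsilon$-stable* if all customers are $\varepsilon$-happy, and *stable* if it is $0$-stable. We speak of *orientations* when the servers are the nodes of a simple graph and the customers are its edges.

**Why weights matter.** With unit weights, one can add a customer to a stable assignment and restore stability so that no load ends up lower than before. The algorithm of [8] is built on this monotonicity, which fails for weights.

Suppose that a customer of weight $10$ is alone at server $v$ and its other server is empty. If a customer of weight $1$ joins $v$, the heavy customer leaves, and the load of $v$ falls from $10$ to $1$. This can attract customers from more heavily loaded servers. Changes therefore travel towards both lower and higher loads, and the range of the loads gives no immediate bound on how far they spread.

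**Superlinear complexities.** Brandt et al. [8] point out how few natural problems are known to be solvable in $\operatorname{poly}(\Delta)$ rounds but not in $O(\Delta)$ rounds. They conjecture that unit-weight stable orientation is one. We do not settle that conjecture, but weighted orientations provide a whole hierarchy of examples. For every $k$ there is an $\varepsilon>0$ for which the $n$-independent complexity is polynomial in $\Delta$ and at least $\Omega(\Delta^k)$.

### 1.2 Weighted token dropping

Our main tool is a token dropping game in which tokens have sizes. Every server has a window of acceptable loads. A narrow window may allow a server neither to accept a token nor to release one, while still allowing it to do both at once. Tokens therefore move along paths.

If a path can contain $k$ such narrow servers, we solve the game of height $L$ in $(L+1)\cdot\Delta^{O(k+1)}$ rounds.

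**New ideas.** Three ideas lead from this game to our results.

- Each server maintains a *floor*, a lower bound on its load that never decreases, while a common *ceiling* descends. Floors supply the monotonicity that loads have lost.
- Raising one floor can force a long chain of other floors to rise. We let the increments decay geometrically along such chains, and we charge the resulting error to the shrinking gap between floor and ceiling. Paths with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ narrow servers then suffice.
- For the lower bound, we simulate a node of degree $\Delta^{\Omega(1/\varepsilon)}$ by a tree of depth $\Theta(1/\varepsilon)$. Server-dependent weights broadcast through the tree whether its root is still available, and they push a token back out of a dead end. This reduces maximal matching in graphs of very large degree to our problem.

Simulating large degrees was suggested in [8] as a possible route to superlinear lower bounds.

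**Open questions for future work.** Can the factor $\log\varepsilon^{-1}$ be removed from the exponent? What happens if each customer has the same weight at all its servers? Our upper bounds cover that case, but our lower bound does not, so $\operatorname{poly}(\Delta/\varepsilon)$ rounds might suffice there.

### 1.3 Organization of the paper

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 solves the weighted token dropping game, and Section 5 applies it to assignments. Section 6 proves the lower bound. Section 7 gives the algorithm whose running time depends on $n$.

## 2 Related work

### 2.1 Distributed complexity of locally checkable problems

Maximal matching in two-colored graphs is the standard example of a problem with $n$-independent complexity $\Theta(\Delta)$ [3, 9]. We use this lower bound as a black box. For hypergraphs of rank $r$, Balliu et al. [4] prove a lower bound of order $\Delta r$ for sufficiently large $n$.

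Balliu et al. [2] solve all *local potential problems* on bounded-degree graphs in $\operatorname{polylog} n$ rounds. This is the closest earlier upper bound for our problem that we know of. For positive integer weights at most $W$, the potential $\sum_v4^{x(v)}$ decreases whenever an unhappy customer makes an improving move [11], so their method applies. The resulting bound depends on $n$. It also depends on the largest change of the potential, which can be exponential in $\Delta W$. Theorem 5 removes the first dependence, and Theorem 14 replaces the second by a polynomial.

### 2.2 Load balancing with weights

Stable assignments with server-dependent weights are the pure Nash equilibria of load balancing on unrelated machines. Even-Dar, Kesselman and Mansour [11] study the convergence of sequential improving moves in this game. Berenbrink, Hoefer and Sauerwald [5] study concurrent moves in a different model, where jobs may migrate throughout a network.

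For server-independent weights, Gairing, Lücking, Mavronicolas and Monien [12] compute an equilibrium in centralized polynomial time by pushing unsplittable jobs along blocking flows. The idea of moving jobs along part of a path so that loads stay within prescribed ranges is theirs, and Lemma 2 adapts it.

We borrow three further ideas. Our floors play the role of labels in push–relabel algorithms [13] and of prices in auction algorithms [7]. We eliminate paths in order of length, as in [14]. The analysis in Section 4 charges all work to one fixed path, following the extended traversals of [8].

Distributed *approximation* for weighted load balancing is studied in [1], and for unrelated machines by Bernstein, Gupta and Wang [6]. The latter also use a descending threshold and an interpolation based on distances. These algorithms approximate global objectives such as the maximum load. Their running times depend on $n$, and they do not guarantee an equilibrium.

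## 3 Preliminaries

We use the LOCAL model: nodes have unique $O(\log n)$-bit identifiers and exchange messages of arbitrary size in synchronous rounds. The network is the bipartite graph of customers and servers. It has $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. Every customer has at least one server. For orientations we use the graph on the servers as the network, which changes running times only by a constant factor.

Nodes know $\Delta$, $\varepsilon$ (or $W$), their own role, and their incident weights. In Sections 6 and 7 they also know $n$. A randomized algorithm may fail with probability at most $1/n$. Unless stated otherwise, weights lie in $[0,1]$.

We rely on two published results.

**Fact A** ([3]; see also [9, Theorems 1.3 and 1.4]). *For sufficiently large $D$ and $N$, maximal matching in two-colored $N$-node graphs of maximum degree $D$ requires $\Omega(\min\{D,\log N/\log\log N\})$ deterministic rounds and $\Omega(\min\{D,\log\log N/\log\log\log N\})$ randomized rounds.*

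**Fact B** ([15]). *In $\operatorname{polylog} n$ deterministic rounds, the nodes of an $n$-node graph can be partitioned into clusters of weak diameter $\operatorname{polylog} n$, colored with $O(\log n)$ colors so that adjacent clusters have different colors.*

## 4 The weighted token dropping game

Fix an assignment. A *board* consists of a set of servers, a *window* $[\alpha(v),\beta(v)]$ with $\alpha(v)\le\beta(v)$ for each of them, and a set of *arcs*.

An arc from $v$ to $u$ is a triple $(v,c,u)$. Here $u\ne v$ are servers of the board, and $c$ is a customer assigned to $v$ and adjacent to $u$. We require that the customer fits into both windows:
$$w(c,v)\le\beta(v)-\alpha(v),\qquad w(c,u)\le\beta(u)-\alpha(u).\tag{1}$$
The customers are the tokens. *Using* the arc $(v,c,u)$ moves $c$ to $u$ and deletes all arcs of $c$. Thus each customer moves at most once.

All paths are directed and simple. To *shift* a path is to use all its arcs simultaneously. A shift is *legal* if

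1. every server $v$ that receives a customer ends with load at most $\beta(v)$, and
2. every server $v$ that loses a customer ends with load at least $\alpha(v)$.

A server is *overfull* if $x(v)>\beta(v)$ and *underfull* if $x(v)<\alpha(v)$. A legal shift creates no new overfull or underfull server.

A server is *wide* if $\beta(v)-\alpha(v)\ge2$ and *narrow* otherwise. We also classify servers by their current loads.

- A wide server is *high* if $x(v)\ge\alpha(v)+1$, and *low* otherwise.
- A narrow server is *high* if it is overfull, *low* if it is underfull, and *middle* otherwise.

In particular, overfull servers are high and underfull servers are low.

**Objective.** In a game of *height* $L$, the servers of the board have levels in $\{0,\dots,L\}$, and every arc leads to a strictly lower level. The task is to perform legal shifts until no path leads from a high server to a low server.

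**Theorem 1.** *Suppose that the nodes know $L$ and $k$, and that every path has at most $k$ narrow interior servers. Then the game of height $L$ can be solved deterministically in $O((k+1)(L+1)\Delta^{4k+6})$ rounds.*

### 4.1 Finding a legal shift

The first lemma holds on every board, with or without levels.

**Lemma 2.** *Every path from a high server to a low server has a subpath with at least one arc whose shift is legal.*

*Proof.* Let the arcs be $(v_{t-1},c_t,v_t)$ for $t=1,\dots,s$. Say that $v_t$ *can give* if $x(v_t)-w(c_{t+1},v_t)\ge\alpha(v_t)$, and that it *can take* if $x(v_t)+w(c_t,v_t)\le\beta(v_t)$.

The server $v_0$ can give and $v_s$ can take. For narrow servers this follows from (1), and for wide servers it holds because weights are at most $1$.

Let $j\ge1$ be the smallest index such that $v_j$ can take. Let $i<j$ be the largest index such that $v_i$ can give. Shift the subpath from $v_i$ to $v_j$. Its endpoints satisfy the conditions of a legal shift.

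An interior server can neither give nor take. Let $x$ be its load, $[\alpha,\beta]$ its window, and $a$ and $a'$ the arriving and departing weights. Then $x+a>\beta$ and $x-a'<\alpha$. By (1),
$$\alpha\le\beta-a'<x+a-a'<\alpha+a\le\beta.$$
Hence its new load lies in its window. ∎

### 4.2 The path proposal algorithm

**Algorithm details.** Call a path a *chute* if it ends in a low server and all its interior servers are middle. A chute has at most $k+1$ arcs. We repeat the following iteration.

Every high or middle server at which a chute starts marks the first arc of one such chute. The head of a marked arc is either low, or it is middle and marks an arc of its own. Since levels decrease along arcs, the marked arcs form disjoint trees directed towards low roots. Each tree has depth at most $k+1$.

Each root whose tree contains a high server selects one such server. It applies Lemma 2 to the tree path from that server to the root and performs the resulting shift.

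The selected paths have no common server. They have no common customer either, since all arcs of a customer have the same tail. The shifts can therefore be performed in parallel, and an iteration takes $O(k+1)$ rounds.

**Lemma 3.** *Let $P$ be a path from a high server to a low server at the start of an iteration. In this iteration, some customer within network distance $4k+5$ of a server of $P$ moves.*

*Proof.* Let $v$ be the last high server of $P$ before its first low server. A chute starts at $v$, so $v$ belongs to a tree, and a shift is performed in this tree. Any two servers of the tree are joined through the root by at most $2(k+1)$ arcs. Each arc spans two edges of the network, and a moved customer is adjacent to a server of the tree. ∎

**Lemma 4.** *Every path from a high server to a low server at the end of an iteration is contained in such a path at the start of the iteration.*

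*Proof.* All arcs of the path existed at the start of the iteration. If its first server $v$ was not high at that time, then the load of $v$ changed, so $v$ lay on a selected path. We prepend the part of that selected path which leads from its high endpoint to $v$. Similarly, if the last server was not low, we append the final part of a selected path. Levels strictly decrease along the resulting walk, so it is a path. ∎

*Proof of Theorem 1.* Suppose that a path from a high server to a low server remains after $t$ iterations. Lemma 4 gives paths $P_0\supseteq P_1\supseteq\dots\supseteq P_t$, where $P_i$ leads from a high server to a low server after $i$ iterations.

By Lemma 3, each of the $t$ iterations moves a customer within distance $4k+5$ of a server of $P_0$. This path has at most $L+1$ servers, and no customer moves twice. Hence $t\le(L+1)\Delta^{4k+6}$. ∎

## 5 Finding a weighted stable assignment

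We now use the game as a subroutine to prove the upper bound.

**Theorem 5.** *For weights in $[0,1]$ and $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-stable assignment in $\Delta^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ rounds. For weights in $\{0,\dots,W\}$ with $W\ge2$, it finds a stable assignment in $\Delta^{O(W\log W)}$ rounds.*

### 5.1 Floors and the ceiling

Let $m=\lceil6/\varepsilon\rceil$ and $\delta=1/m$. Each server has a *floor* $p(v)$, which is initially $0$ and never decreases. For a customer $c$ assigned to $v$, define its *price* and its *regret* by
$$q(c)=\min_u\bigl(p(u)+w(c,u)\bigr),\qquad r(c)=p(v)+w(c,v)-q(c).$$
The minimum ranges over all servers of $c$, including $v$. Initially each customer chooses a server at which its weight is smallest, so all regrets are $0$.

The algorithm has $2\Delta m$ *phases*, with *ceilings*
$$H=2\Delta,\ 2\Delta-\delta,\ \dots,\ \delta.$$
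Each phase consists of $2m$ *steps*, so there are $4\Delta m^2$ steps in total.

At the start of a step, a server is *open* if $p(v)+\delta\le H$, and a customer is *live* if $q(c)\le H-4\delta$. Neither property can be regained once it is lost. Only live customers will move.

We will show that floors are lower bounds on loads, so a customer would pay at least its price at any other server. We will also show that a live customer pays little more than the ceiling. When the ceiling descends to the price, the customer is $\varepsilon$-happy for good.

### 5.2 Applying the weighted token dropping game

Set
$$\lambda=\Delta m,\qquad \eta=\frac1{15\Delta m^2},$$
and let $d$ be the smallest integer with $(1+\eta)^d\ge m+1$. Then $d=O(\Delta m^2\log m)$ and $d/\lambda=O(m\log m)$. Define
$$\varphi(\ell)=\frac{(1+\eta)^\ell-1}{(1+\eta)^d-1}\qquad(0\le\ell\le d).$$
This function is increasing and convex, with $\varphi(0)=0$ and $\varphi(d)=1$. Its derivative satisfies
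$$\varphi'(\ell)\le\eta\,\bigl(\varphi(\ell)+1/m\bigr).\tag{2}$$

At the start of each step we build a board on the open servers, with windows given by
$$\alpha(v)=p(v)+\delta,\qquad\beta(v)=\min\{H,\ \alpha(v)+2\}.$$
For each live customer $c$ at a server $v$ with $r(c)>\delta$, we add an arc $(v,c,u)$ for every server $u$ of $c$ such that
$$p(u)+w(c,u)\le q(c)+\delta.$$
The condition $r(c)>\delta$ ensures that $u\ne v$. An arc has *length* $\lambda$ if its tail is narrow, and length $1$ otherwise. The length of a path is the sum of the lengths of its arcs.

The step has two parts.

1. **Shift.** Perform legal shifts until no path of length less than $d$ leads from an overfull server to an underfull server.
2. **Raise.** For each open server $v$, let $\ell(v)$ be the minimum of $d$ and the distance from $v$ to the set of underfull servers along the remaining arcs. Increase $p(v)$ by $\delta\varphi(\ell(v))$.

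A server that is still overfull after the shifts raises its floor by exactly $\delta$. An underfull server keeps its floor.

Lemma 6 implements a step. Lemma 7 shows that the boards are valid, meaning that arcs join open servers and satisfy (1). Lemma 8 bounds the loads.

**Lemma 6.** *On a valid board, a step can be performed in $\Delta^{O(m\log m)}$ rounds.*

*Proof.* We play one game for each $i=1,\dots,d-1$. Before game $i$, we spend $O(d)$ rounds finding the servers at distance at most $i$ from the underfull set, measured as in the Raise part. These servers take part in the game, with their distances as levels. The game contains the arcs whose length equals the level of the tail minus the level of the head. When a customer moves, we delete its arcs from the whole board.

A path in this game has length less than $d$, so it has at most $d/\lambda=O(m\log m)$ narrow interior servers. Theorem 1 gives the claimed running time for all games together.

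We claim that before game $i$, every overfull server has distance at least $i$. This is clear for $i=1$. Suppose that after game $i$, a path of length at most $i$ leads from an overfull server to an underfull server. Shifts create no arcs, no overfull servers and no underfull servers, so the path had the same properties before the game. By induction it was then a shortest path to the underfull set, and all its arcs belonged to the game. This contradicts the objective of the game.

Thus after game $d-1$ the Shift part is complete. The Raise part takes $O(d)$ further rounds. ∎

**Lemma 7.** *At the start of each step, every live customer has regret at most $3\delta$ and is assigned to an open server, and the board is valid.*

*Proof.* We first check that the regret bound implies the other claims. A live customer $c$ at $v$ satisfies
$$p(v)+\delta+w(c,v)=q(c)+r(c)+\delta\le H.$$
The head $u$ of any arc of $c$ satisfies $p(u)+\delta+w(c,u)\le q(c)+2\delta\le H$. Both servers are therefore open. Since weights are at most $1$, condition (1) follows.

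We prove the regret bound by induction on the steps. It holds at the start of the first step. Consider a later step and a customer $c$ that is live at its start. Then $c$ was live in all earlier steps.

Call an earlier step a *reset* if $c$ started it with regret at most $\delta$ or moved in it. In a reset, the regret is at most $\delta$ after the shifts and at most $2\delta$ after the floors are raised. The first step is a reset. After the last reset, $c$ stays at one server $v$. It suffices to show that its regret grows by at most $\delta$ during this period.

Consider a step in this period. By induction, $v$ is open. Since $c$ does not move, all its arcs remain after the shifts. They have a common length $\mu\in\{1,\lambda\}$. Write $r$ for the old regret and $p'$ for the new floors. The new regret is the maximum, over the servers $u$ of $c$, of
$$p'(v)+w(c,v)-p'(u)-w(c,u).\tag{3}$$

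If $c$ has no arc to $u$, then $p(u)+w(c,u)>q(c)+\delta$. As $p'(v)\le p(v)+\delta$, expression (3) is at most $r$.

If $c$ has an arc to $u$, then $\ell(u)\ge\ell(v)-\mu$, and (3) is at most $r+\delta\bigl(\varphi(\ell(v))-\varphi(\ell(u))\bigr)$.

By (2) and convexity, the regret thus grows in this step by at most
$$\delta\eta\mu\,\bigl(\varphi(\ell(v))+1/m\bigr).\tag{4}$$

When $v$ is wide, (4) is at most $2\delta\eta$. All such steps together contribute at most $8\Delta m^2\delta\eta$.

When $v$ is narrow, the gap $H-p(v)-\delta$ lies in $[0,2)$. This gap never increases. It drops by $\delta$ between phases, so these steps belong to at most $2m$ phases, and there are at most $4m^2$ of them. The gap also drops by $\delta\varphi(\ell(v))$ in each step. Hence the sum of $\varphi(\ell(v))$ over these steps is at most $(2+\delta)/\delta\le3m$. Their total contribution is at most
$$\delta\eta\lambda\,(3m+4m)=7\Delta m^2\delta\eta.$$

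Altogether the regret grows by at most $15\Delta m^2\delta\eta=\delta$. ∎

**Lemma 8.** *The following statements hold.*

1. *At all times, $x(v)\ge p(v)$ for every server $v$.*
2. *A server $v$ that receives a customer ends that shift with load at most $\min\{H,\ p(v)+\delta+2\}$.*
3. *At the end of the phase with ceiling $H$, every server with $p(v)+\delta\le H$ has load at most $H$.*

*Proof.* A server that loses a customer retains load at least $p(v)+\delta$. A floor rises by at most $\delta$, and it rises only if the server is not underfull, that is, if $x(v)\ge p(v)+\delta$. This proves the first statement. The second is part of the definition of a legal shift.

The third statement is trivial for $H\ge\Delta$. Let $H<\Delta$, and suppose that $p(v)+\delta\le H<x(v)$ at the end of the phase. Then $v$ has been open in every step so far. By the second statement, its load exceeded $H$ throughout the phase. It was therefore overfull in all $2m$ steps, and its floor rose by $2$. At the start of the phase we thus had
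$$x(v)>H\ge p(v)+\delta+2.$$

By the second statement and the monotonicity of floors, the inequality $x(v)\le p(v)+\delta+2$ persists once it holds. So it never held before this phase, and $v$ was overfull in every earlier step. There were more than $\Delta m$ earlier steps, which gives $p(v)>\Delta>H$. This is a contradiction. ∎

*Proof of Theorem 5.* By Lemmas 6 and 7, the $4\Delta m^2$ steps take $\Delta^{O(m\log m)}$ rounds in total.

Consider a customer $c$. It is live at the start of the first phase, since then $q(c)\le1$. Let $H$ be the ceiling of the last phase at whose start $c$ is live. Then $H\ge4\delta$, so another phase follows. From the start of that next phase onwards,
$$q(c)>H-5\delta.$$

At the start of the phase with ceiling $H$, the server of $c$ is open by Lemma 7. Its load is at most $H+\delta$, by Lemma 8(3) applied to the preceding phase. If there is no preceding phase, this bound is trivial. By Lemma 8(2), $c$ never pays more than $H+\delta$ afterwards, whether or not it moves.

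Let $v$ be the final server of $c$, and let $u$ be any other server of $c$. Lemma 8(1) gives
$$x(v)\le H+\delta<q(c)+6\delta\le x(u)+w(c,u)+\varepsilon.$$
Thus $c$ is $\varepsilon$-happy.

For integer weights, divide all weights by $W$ and take $\varepsilon=1/(2W)$. In the original units no customer can gain more than $1/2$. Gains are integers, so the assignment is stable. ∎

## 6 Exponential lower bound for weighted stable orientations

We next show that the exponent in Theorem 5 is nearly optimal, even if a small additive dependence on $n$ is permitted.

**Theorem 9.** *Consider an algorithm for orientations with server-dependent weights that runs in $f+g(n)$ rounds, where $f$ does not depend on $n$ and $g$ depends only on $n$. Assume that $g(n)=o(\log n/\log\log n)$ if the algorithm is deterministic, and that $g(n)=o(\log\log n/\log\log\log n)$ if it is randomized. Then, for all $\Delta\ge26$ and all sufficiently large $1/\varepsilon$ and $W$:*

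1. *$f=\Delta^{\Omega(1/\varepsilon)}$ for $\varepsilon$-stable orientations with weights in $(0,1]$;*
2. *$f=\Delta^{\Omega(W)}$ for stable orientations with weights in $\{0,\dots,W\}$;*
3. *$f=2^{\Omega(W)}$ for stable orientations with weights in $\{1,\dots,W\}$.*

We reduce from maximal matching. At first we use nonnegative integer weights and allow each server a fixed *base load*, which is added to the weights of its customers. Base loads and zero weights are removed in Section 6.3.

### 6.1 The construction

Fix integers $b\ge2$ and $h\ge1$. Let $G=(U\cup V,E)$ be a two-colored graph of maximum degree at most $D=b^h$. We ignore its isolated nodes.

**The routing graph.** For each node of $G$, take a rooted tree with at most $b$ children per node, whose leaves all have depth $h$ and correspond to the incident edges. Direct the trees of $U$ away from their roots, and the trees of $V$ towards their roots. Identify the two leaves of each edge of $G$.

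The roots of the trees of $U$ are the *sources*. For each $v\in V$, add an arc from its root to a new node, the *sink* of $v$.

Put $M=2h$. The routing graph has layers $0,\dots,M+1$. The sources form layer $0$, the edges of $G$ form layer $h$, and the sinks form layer $M+1$. Nodes in layers up to $h$ have indegree at most $1$. Nodes in layers $h,\dots,M$ have outdegree $1$.

**Servers.** Define
$$B=4M+4,\qquad A=B+2,\qquad T=(b+1)A,$$
$$T_i=T-i,\qquad\sigma_i=4i+1,\qquad\Lambda_i=T_i+\sigma_i+1=T+3i+2.$$
Note that $\sigma_i\le B$ for $i\le M$.

Each node $s$ in layer $i$ has a *signal server* $\operatorname{sig}(s)$ with base load $\Lambda_i-A$. If $s$ is not a sink, it also has a *transport server* $\operatorname{tr}(s)$ with base load $T_i-B\max\{1,\operatorname{indeg}(s)\}$. All base loads are integers between $1$ and $T$.

**Customers.** There are three kinds of customers, each with two servers. In the table, $s$ is a node in layer $i\le M$.

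| Customer | First server, weight | Second server, weight |
|---|---|---|
| *Carrier* of an arc $(s,s')$, $s'$ not a sink | $\operatorname{tr}(s)$, $A$ | $\operatorname{tr}(s')$, $B$ |
| *Carrier* of an arc $(s,s')$, $s'$ a sink | $\operatorname{tr}(s)$, $A$ | $\operatorname{sig}(s')$, $A$ |
| *Messenger* of an arc $(s,s')$ | $\operatorname{sig}(s)$, $A$ | $\operatorname{sig}(s')$, $0$ |
| *Lure* of $s$ | $\operatorname{tr}(s)$, $\sigma_i$ | $\operatorname{sig}(s)$, $0$ |

No two customers have the same pair of servers, so the customers form a simple graph.

### 6.2 From a stable orientation to a maximal matching

Fix a stable assignment. An arc of the routing graph is *used* if its carrier is at its first server. For a non-sink $s$, let $\operatorname{in}(s)$ and $\operatorname{out}(s)$ count the used arcs entering and leaving $s$, except that $\operatorname{in}(s)=1$ for sources. The *excess* of $s$ is
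$$\operatorname{ex}(s)=\operatorname{in}(s)-\operatorname{out}(s).$$
One can think of each source as sending one token along used arcs.

The degree bounds give $\min\{\operatorname{in}(s),\operatorname{out}(s)\}\le1$. In particular, $\operatorname{ex}(s)\ge0$ implies $\operatorname{out}(s)\le1$. For $s$ in layer $i$, the load of $\operatorname{tr}(s)$ without the lure is
$$T_i-B\operatorname{in}(s)+A\operatorname{out}(s)=T_i-B\operatorname{ex}(s)+2\operatorname{out}(s).\tag{5}$$

A sink is *useful* if its arc is unused. Any other node is *useful* if it has a useful successor. The next lemma shows that the signal servers compute usefulness and that the lures pass it on to the transport servers.

**Lemma 10.** *Let $s$ lie in layer $i$. The load of $\operatorname{sig}(s)$ is $\Lambda_i$ if $s$ is useful, and $\Lambda_i-A$ otherwise. If $s$ is not a sink, the load $x$ of $\operatorname{tr}(s)$ satisfies the following.*

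- *(a) If $\operatorname{ex}(s)<0$, then $x\ge T_i+A$.*
- *(b) If $\operatorname{in}(s)=\operatorname{out}(s)=1$, then $x=T_i+2$.*
- *(c) If $\operatorname{in}(s)=\operatorname{out}(s)=0$ and $s$ is useful, then $x=T_i+\sigma_i$.*
- *(d) If $\operatorname{ex}(s)>0$, then $x\le T_i-B+2\operatorname{out}(s)+\sigma_i\le T_i+2$.*
- *(e) If $\operatorname{ex}(s)>0$ and $s$ is not useful, then $x\le T_i-B+2$.*

*Proof.* For sinks, the first claim follows from the position of the carrier. We proceed by induction towards layer $0$. If $\operatorname{sig}(s)$ hosts $y$ messengers of arcs leaving $s$, its load is $\Lambda_i+(y-1)A$.

- If $y\ge2$, these messengers pay at least $\Lambda_i+A>\Lambda_{i+1}$, so they are unhappy.
- If $y=1$ and $s$ is not useful, the messenger pays $\Lambda_i$ and could pay $\Lambda_{i+1}-A<\Lambda_i$.
- If $y=0$ and $s$ has a useful successor, the messenger of that arc pays $\Lambda_{i+1}$ and could pay $\Lambda_i$.

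Hence $y=1$ if $s$ is useful, and $y=0$ otherwise.

Claims (a) and (d) follow from (5). In (b), a lure at $\operatorname{tr}(s)$ would pay $T_i+2+\sigma_i>\Lambda_i$, so the lure is at $\operatorname{sig}(s)$. In (c), a lure at $\operatorname{sig}(s)$ would pay $\Lambda_i>T_i+\sigma_i$, so the lure is at $\operatorname{tr}(s)$.

In (e), the case $\operatorname{ex}(s)\ge2$ follows from (5) and $\sigma_i\le B$. If $\operatorname{ex}(s)=1$, a lure at $\operatorname{tr}(s)$ would pay at least $T_i-B+\sigma_i=\Lambda_i-A+1$. The lure is therefore at $\operatorname{sig}(s)$, and (5) gives the claim. ∎

**Lemma 11.** *No node has negative excess. A node of positive excess is a source and is not useful.*

*Proof.* We exclude three situations in turn, each time by finding an unhappy carrier. The letters (a)–(e) refer to Lemma 10.

*Negative excess.* Choose a node $s$ of negative excess in the largest possible layer $i$. Some arc $(s,s')$ is used, and by (a) its carrier pays at least $T_i+A$.

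If $s'$ is a sink, then $i=M$, and the carrier could pay
$$\Lambda_{M+1}=T+3M+5=T_M+A-1.$$
Otherwise $\operatorname{ex}(s')\ge0$ and $\operatorname{in}(s')\ge1$, so (b) or (d) applies to $s'$. The carrier could then pay at most $T_{i+1}+2+B=T_i+A-1$. In both cases it is unhappy.

*Positive excess at a useful node.* Choose such a node $s$ in the largest possible layer $i$, and let $s'$ be a useful successor. We claim that $\operatorname{out}(s)=0$, and that $s'$ is either a sink or has $\operatorname{in}(s')=\operatorname{out}(s')=0$.

If $i<h$, then $\operatorname{in}(s)\le1$, so $\operatorname{out}(s)=0$. The only arc into $s'$ is then unused. Since excesses are nonnegative, $\operatorname{out}(s')=0$ as well.

If $i\ge h$, there is a unique path from $s$ to a sink. All its nodes are useful, so its interior nodes have excess $0$ and its last arc is unused. Going backwards along the path, we see that no used arc enters or leaves an interior node. This proves the claim.

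The carrier of $(s,s')$ is thus at its second server. By Lemma 10 it pays at least $T_{i+1}+\sigma_{i+1}=T+3i+4$. By (d) it could pay at most
$$T_i-B+\sigma_i+A=T+3i+3,$$
so it is unhappy.

*Positive excess outside the sources.* Choose such a node $s$ in the smallest possible layer $i\ge1$. We have just shown that $s$ is not useful. Some arc $(s'',s)$ is used. We have $\operatorname{ex}(s'')=0$, either by the choice of $s$ or because $s''$ is a source with a used arc. Thus $\operatorname{in}(s'')=\operatorname{out}(s'')=1$.

By (b), the carrier pays $T_{i-1}+2=T_i+3$. By (e), it could pay at most $T_i+2$, so it is unhappy. ∎

**Lemma 12.** *The edges of $G$ whose node $s$ in layer $h$ has $\operatorname{in}(s)=1$ form a maximal matching.*

*Proof.* By Lemma 11, all nodes in layers $1,\dots,M$ have excess $0$. The number of chosen edges at $u\in U$ therefore equals the number of used arcs leaving its source. This is at most $1$, since the source has nonnegative excess. Likewise, the number of chosen edges at $v\in V$ is $1$ if the arc into its sink is used, and $0$ otherwise.

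If adjacent nodes $u$ and $v$ were both unmatched, the source of $u$ would be useful and have excess $1$. This contradicts Lemma 11. ∎

### 6.3 Completing the reduction

**Lemma 13.** *The base loads can be replaced by additional nodes and edges so that we obtain a simple graph of maximum degree at most $6b+14$, with weights in $\{0,\dots,A\}$, whose stable orientations restrict to stable assignments of the construction above.*

*Moreover, if each zero weight is replaced by $1/(3b+3)$, every $\frac12$-stable orientation for the new weights is stable for the old weights.*

*Proof.* Give each original server a private clique on $6b+14$ nodes. Split its base load into at most $b+1$ integers from $\{1,\dots,A\}$. For each part, add an *anchor edge* from the server to a different node of its clique, with that part as its weight at the server. All other new weights are $A$. Original servers now have degree at most $2b+3$, and clique nodes have degree at most $6b+14$.

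Consider a stable orientation and a node $z$ of minimum load $\rho A$ in one of the cliques. Let $y$ be the number of clique edges pointing away from $z$. Then $y\ge6b+13-\rho$. By stability, the heads of these edges have load at most $(\rho+1)A$. These heads span $y(y-1)/2$ edges of weight $A$, so $y\le2\rho+3$. Combining the two inequalities gives $\rho>2b+3$.

An anchor edge would thus pay more than $(2b+3)A$ in the clique, and at most $(2b+3)A$ at its original server. All anchor edges therefore point to their original servers, where they supply the base loads.

Finally, at most $b+1$ weights at any server are zero. Replacing them increases every current or prospective payment by an amount in $[0,1/3]$. In a $\frac12$-stable orientation for the new weights, no customer can gain more than $5/6$ under the old weights. These gains are integers, so none is positive. ∎

*Proof of Theorem 9.* Let $b=\lfloor(\Delta-14)/6\rfloor$. Then $b\ge2$ and $b\ge\Delta^{1/5}$. Note that $A=8h+6$. We use the instances of Lemma 13 as follows.

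1. Replace the zero weights and divide all weights by $A$. Choose the largest $h$ with $\varepsilon\le1/(2A)$. Then $D=b^h=\Delta^{\Omega(1/\varepsilon)}$.
2. Keep the zero weights, and choose the largest $h$ with $A\le W$. Then $D=\Delta^{\Omega(W)}$.
3. Use $b=2$ instead. Replace the zero weights and multiply all weights by $9$. Choose the largest $h$ with $9A\le W$. Then $D=2^{\Omega(W)}$.

In each case, Lemmas 12 and 13 turn a correct output into a maximal matching of $G$.

The network $G$ can simulate the algorithm. A node of $U$ simulates the servers of its tree, including the leaves. A node of $V$ simulates the rest of its tree and its sink. Each clique is simulated together with its server. Adjacent servers are simulated by equal or adjacent nodes, so the simulation has no slowdown.

Let $G$ have $N$ nodes. Take $N=D^D$ in the deterministic case and $N=2^{D^D}$ in the randomized case. Fact A then gives a lower bound of $\Omega(D)$ rounds.

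Each node of $G$ simulates $\operatorname{poly}(D)$ servers, which derive their identifiers from its own. We add isolated servers so that this number is the same for all nodes. Then the number $n$ of servers is known, and $N\le n\le N^2$ for large $D$. The failure probability is at most $1/N$, and $g(n)=o(D)$. Hence $f=\Omega(D)$. ∎

## 7 Allowing a dependence on the network size

The exponential cost disappears if the running time may depend polylogarithmically on $n$.

**Theorem 14.** *For weights in $[0,1]$ and $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-stable assignment in $O(\Delta^2\varepsilon^{-4}\log\varepsilon^{-1})\cdot\operatorname{polylog} n$ rounds.*

*Proof.* The correctness proof in Section 5 applies to any implementation of the Shift part, so we only replace Lemma 6.

Apply Fact B to the graph that joins nodes at network distance at most $4d$. This takes $O(d)\cdot\operatorname{polylog} n$ rounds. In each Shift part, we process the colors in order.

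A cluster of the current color gathers its radius-$2d$ neighborhood. As long as a path of length less than $d$ leads from one of its overfull servers to an underfull server, it applies Lemma 2 to that path. Each shift deletes an arc, so this process ends.

Such a path stays within network distance less than $2d$ of the cluster. Clusters of the same color are more than $4d$ apart, so they do not interfere with each other. Legal shifts create no new paths from overfull to underfull servers, so later colors preserve the work of earlier ones.

Each of the $4\Delta m^2$ steps thus takes $O(d)\cdot\operatorname{polylog} n$ rounds. The bound follows from $d=O(\Delta m^2\log m)$. ∎

## References

[1] S. Assadi, A. Bernstein, and Z. Langley. Improved bounds for distributed load balancing. DISC 2020. arXiv:2008.04148.

[2] A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.

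[3] A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, and J. Suomela. Lower bounds for maximal matchings and maximal independent sets. FOCS 2019. arXiv:1901.02441.

[4] A. Balliu, S. Brandt, F. Kuhn, and D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. SODA 2023.

[5] P. Berenbrink, M. Hoefer, and T. Sauerwald. Distributed selfish load balancing on networks. SODA 2011.

[6] A. Bernstein, A. Gupta, and Z. Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.

[7] D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research* 14, 1988.

[8] S. Brandt, B. Keller, J. Rybicki, J. Suomela, and J. Uitto. Efficient load-balancing through distributed token dropping. SPAA 2021. arXiv:2005.07761.

[9] S. Brandt and D. Olivetti. Truly tight-in-$\Delta$ bounds for bipartite maximal matching and variants. PODC 2020. arXiv:2002.08216.

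[10] A. Czygrinow, M. Hanćkowiak, E. Szymańska, and W. Wawrzyniak. Distributed 2-approximation algorithm for the semi-matching problem. DISC 2012.

[11] E. Even-Dar, A. Kesselman, and Y. Mansour. Convergence time to Nash equilibrium in load balancing. *ACM Transactions on Algorithms* 3(3), 2007.

[12] M. Gairing, T. Lücking, M. Mavronicolas, and B. Monien. Computing Nash equilibria for scheduling on restricted parallel links. *Theory of Computing Systems* 47(2):405–432, 2010.

[13] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM* 35(4), 1988.

[14] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing* 2(4), 1973.

[15] V. Rozhoň and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. STOC 2020.
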